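# An Elementary Proof of Classification Consistency for High-Dimensional Sparse Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A neural network with a sparse group lasso penalty can be fitted when the features far outnumber the observations. Yang and Maiti stated that the risk of the resulting classifier converges to the Bayes risk. We show that their statement is false as printed, because it omits two conditions on which its proof relies: the approximation error and the penalty of the best network must both vanish. Neither condition can be dropped. With the two restored, we give a short proof that uses one variance computation and Hoeffding's lemma. It needs none of the four original assumptions and covers every Lipschitz activation function.

**Keywords:** Bayes risk; neural network; sparse group lasso; high-dimensional classification; random sparsification

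## 1. Introduction

In gene expression and imaging studies, a classifier often has to be learned from fewer observations than features. A neural network can represent interactions among the features, but its input weights must then be regularized. The sparse group lasso [10] does this by removing both whole features and single connections. Feng and Simon [5] bounded the excess loss of such a network relative to the best network of the same size. Yang and Maiti [15] went on to state that its classification risk tends to the Bayes risk. Their argument combines a third order expansion of the likelihood, a lemma of [11], and the oracle inequality of [5], which in turn rests on local convexity, identifiability and empirical process theory.

We know of no other proof for this estimator, but related estimators have been analyzed without curvature conditions. [13] treats regularized least squares by entropy integrals. [1,4] and, more recently, [14] bound the Rademacher complexity of networks with $l_1$ constraints, a route that uses symmetrization, a contraction or comparison inequality, and a maximal inequality. The works closest to ours in method are [3], on classification with constrained weights, and [7], on truncated penalized least squares. Both cover a class of networks by sparse ones.

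In this paper, we replace the fitted network by a random sparse copy that takes only $e^{o(n)}$ values. Of the tools above, only the maximal inequality for a finite set is then needed, and we derive it in one line. The ingredients are classical. The sampling is due to Maurey [9] and was applied to networks in [2,3,7]. Comparison with the zero function and clipping are standard for support vector machines [12]. The passage from logistic loss to classification risk is from [16]. Our contribution is to correct the statement of [15] and to show that its lower bound on the tuning parameter makes these devices sufficient.

Section 2 sets up the model, and Section 3 states the result. Section 4 gives two counterexamples to the printed statement. Section 5 is a discussion, and Appendix A contains the proof.

## 2. The Binary Classification Problem

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$, where $p\ge2$ and $f(x)=P(Y=1\mid X=x)$ is continuous. The risk $R(C)=P(C(X)\ne Y)$ is minimized by the Bayes classifier $C^*=\mathbb 1\{f\ge1/2\}$.

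A network with $m$ hidden nodes and activation $\psi$ has output
$$\eta_\phi(x)=b+\beta^\top\psi(t+\theta^\top x),$$
where $\psi$ acts on each coordinate. Its parameter ranges over
$$\Theta=\{\phi=(\theta,t,\beta,b)\in\mathbb R^{p\times m}\times\mathbb R^m\times\mathbb R^m\times\mathbb R:\ \|t\|_2^2+\|\beta\|_2^2+b^2\le K\}.$$

Write $\sigma(u)=e^u/(1+e^u)$. The logistic loss $\ell(y,u)=\log(1+e^u)-yu$ is nonnegative and 1-Lipschitz in $u$. Put
$$L(g)=\mathbb E\,\ell(Y,g(X)),\qquad L_n(g)=\frac1n\sum_{i=1}^n\ell(y_i,g(x_i)),\qquad L^*=\mathbb E\,H(f(X)),$$
where $H(u)=-u\log u-(1-u)\log(1-u)$.

Let $\theta_{(j)}$ be the $j$th row of $\theta$, and let $\alpha\in(0,1)$. The sparse group lasso penalty satisfies
$$\Omega(\theta):=\alpha\sum_{j}\|\theta_{(j)}\|_2+(1-\alpha)\|\theta\|_1\ \ge\ \gamma\|\theta\|_1,\qquad \gamma=1-\alpha+\alpha/\sqrt m, \tag{1}$$
where $\|\theta\|_1$ is the sum of the absolute entries. The estimator is any measurable global minimizer
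$$\hat\phi\in\arg\min_{\phi\in\Theta}\{L_n(\eta_\phi)+\lambda\Omega(\theta)\}. \tag{2}$$
We set $\hat\eta=\eta_{\hat\phi}$ and $\hat C=\mathbb 1\{\hat\eta\ge0\}$.

The distribution and the quantities $p,m,\alpha,\lambda$ may depend on $n$. Throughout, there is a constant $M$ such that $\|X\|_\infty\le M$, $|\psi(0)|\le M$ and $\psi$ is $M$-Lipschitz. The proof in [15] also takes the inputs to be bounded, and the result it imports from [5] concerns $\psi=\tanh$. We allow $K=o(\log n)$, which includes constant $K$.

## 3. The Consistency of the Classification Risk

We first recall the statement of [15]. Let $EQ_0$ be the set of minimizers of $L(\eta_\phi)$ over $\Theta$, and let $Q\ge1$ be the number of distinct functions they represent. Write $\phi^0$ for an element of $EQ_0$, $\eta^0$ for its output, and $d_0(\phi)$ for the distance from $\phi$ to $EQ_0$.

**Assumption 1.** *(Sparsity) There is a set $S$ of $s\ge1$ features such that $\theta^0_{S^c}=0$ throughout $EQ_0$.*

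**Assumption 2.** *(Boundedness of variance) We have $\tilde\epsilon\le f\le1-\tilde\epsilon$, where $\tilde\epsilon>0$ may depend on $n$.*

**Assumption 3.** *(Local convexity) On $EQ_0$, the Hessian of $\phi\mapsto L(\eta_\phi)$ dominates $h_{\min}\operatorname{diag}(I,0)$. The zero block corresponds to $\theta_{S^c}$, and $h_{\min}>0$ is independent of $p$.*

**Assumption 4.** *(Identifiability) For each $\epsilon>0$, the excess loss $L(\eta_\phi)-L(\eta^0)$ has a positive lower bound, independent of $p$, over all $\phi\in\Theta$ with $d_0(\phi)\ge\epsilon$ and*
$$\|\theta_{S^c}\|_1\le3\,\Omega(\theta_S-\theta_S^0)+\|(t,\beta,b)-(t^0,\beta^0,b^0)\|_2, \tag{3}$$
*where $\phi^0$ is the element of $EQ_0$ nearest to $\phi$.*

For constants $c>0$ and $T\ge1$, the tuning condition is
$$\lambda\ge2T\tilde\lambda,\qquad\tilde\lambda=c\sqrt{\frac{m\log n}{n}}\left(\sqrt{\log Q}+\frac{\sqrt{m\log p}\,\log(nm)}{\gamma}\right), \tag{4}$$
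and the growth conditions are
$$\frac{\log n}{n\tilde\epsilon^2}\to0,\qquad\frac{s^2m\lambda^2}{n\tilde\epsilon^2}\to0,\qquad\frac{m^{9/2}s^{5/2}\sqrt{\log p}}{n}\to0. \tag{5}$$

Theorem 1 of [15] asserts that $R(\hat C)-R(C^*)\to0$ under Assumptions 1–4, (4) and (5), provided $\hat\eta$ stays within a constant distance of $\eta^0$. Section 4 disproves this assertion. The following assumption repairs it.

**Assumption 5.** *(Vanishing bias) For some choice of $\phi^0\in EQ_0$,*
$$\text{(a)}\quad\Delta:=\mathbb E|f(X)-\sigma(\eta^0(X))|\to0,\qquad\qquad\text{(b)}\quad\lambda\Omega(\theta^0)\to0.$$

Part (a) is implicit in the proof of [15]. That proof neglects the approximation error by appeal to an $O(m^{-1/2})$ approximation rate, although the statement does not require $m\to\infty$.

Part (b) is implicit as well, because that proof treats the oracle bound of [5] as vanishing. By Equations (18) and (19) of [5], the bound is at least a constant multiple of $\lambda^2\Omega(\theta^0)^2$ divided by the identifiability constant. When the latter is bounded, the bound can vanish only if (b) holds.

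Part (b) is also closely related to (5). Under Assumption 1, we have $\Omega(\theta^0)\le s\sqrt m\max_j\|\theta^0_{(j)}\|_2$. For bounded rows, (b) therefore follows from $s^2m\lambda^2/\tilde\epsilon^2\to0$, which is the second condition in (5) without the $n$ in its denominator.

We can now state the result.

**Theorem 1.** *Let $\hat\phi$ be given by (2). Suppose that (4) holds and $m\log n/n\to0$. Then*
$$\mathbb E R(\hat C)-R(C^*)\le\sqrt{2A_n}+o(1),\qquad A_n=\inf_{\phi\in\Theta}\{L(\eta_\phi)-L^*+\lambda\Omega(\theta)\}. \tag{6}$$
*Under Assumption 5 we have $A_n\to0$, and hence*
$$R(\hat C)-R(C^*)\to0\quad\text{in mean and in probability.}$$

The proof is in Appendix A. The last condition in (5) gives $m=o(n^{2/9})$, so (6) holds throughout the range of parameters allowed in [15]. Assumptions 1–4, the rest of (5) and the constant distance condition are not used.

The theorem also gives universal consistency for a fixed sparse target. No best network needs to exist here, and one may take $Q=1$ in (4).

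**Corollary 1.** *Suppose that $f$ depends only on $x_S$, and that $S$, $f$ and the law of $X_S$ do not change with $n$. Suppose that $\psi$ is not a polynomial, (4) holds, $m\log n/n\to0$, $m,K\to\infty$ and $\lambda\to0$. Then $\mathbb ER(\hat C)\to R(C^*)$.*

## 4. Counterexamples

This section shows that neither part of Assumption 5 can be omitted. It is not used in the proof of Theorem 1.

Take $m=s=1$, $K=2$, $\psi=\tanh$ and $X$ uniform on $[-1,1]^p$. Fix $w>0$ and let
$$\phi^0=(we_1,0,1,0),\qquad\eta^0(x)=\tanh(wx_1),\qquad f=\sigma(\eta^0).$$
Every network in $\Theta$ is bounded by 2, so the constant distance condition holds. Assumption 2 holds with $\tilde\epsilon=\sigma(-1)$.

To check the other assumptions, take any sequence of parameters, possibly of varying dimension $p$, with $L(\eta_\phi)\to L^*$. Put $W=\sum_{j\ge2}\theta_jX_j$. We claim that, along a subsequence,
$$(\theta_1,t,\beta,b)\to\pm(w,0,1,0)\quad\text{and}\quad W\to0\text{ in probability}. \tag{7}$$

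By (A1) in Appendix A, $\eta_\phi(X)\to\eta^0(X)$ in probability. Pass to a subsequence with $(t,\beta,b)\to(t_*,\beta_*,b_*)$. Since $\eta^0$ is not constant, $\beta_*\ne0$. Thus $\tanh(t+\theta_1X_1+W)$ converges in probability to $(\eta^0(X)-b_*)/\beta_*$. This limit has no atoms, so it lies in $(-1,1)$ almost surely. Hence $\theta_1X_1+W$ converges in probability to a function of $X_1$. By symmetry, $\theta_1X_1-W$ has the same limit, so $W\to0$ and $\theta_1$ has a limit $\theta_*$. Now
$$b_*+\beta_*\tanh(t_*+\theta_*z)=\tanh(wz)$$
on $[-1,1]$, and by analyticity on $\mathbb R$. Letting $z\to\pm\infty$ gives $b_*=0$ and $\beta_*=\pm1$, and (7) follows.

Applied to constant sequences, (7) gives $EQ_0=\{\pm\phi^0\}$. So $Q=1$ and Assumption 1 holds. Together with (3), it forces $d_0(\phi)\to0$ along the subsequence, which proves Assumption 4 uniformly in $p$.

Finally, the Hessian at $\pm\phi^0$ is $\mathbb E[\sigma'(\eta^0)\nabla\eta\nabla\eta^\top]$. It is positive semidefinite, and it is block diagonal because $X_2,\dots,X_p$ are centered and independent of $X_1$. Up to signs, its relevant block is a weighted Gram matrix of the linearly independent functions
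$$z\operatorname{sech}^2(wz),\qquad\operatorname{sech}^2(wz),\qquad\tanh(wz),\qquad1. \tag{8}$$
This block does not depend on $p$, so Assumption 3 holds.

### 4.1. Example 1: The Penalty Does Not Vanish

Let $p=\lceil e^n\rceil$, a growth rate mentioned in [15]. Take the smallest permitted tuning parameter, $\lambda=2T\tilde\lambda\sim2Tc(\log n)^{3/2}$. Then (4), (5) and Assumption 5(a) all hold.

Replacing $\theta$ by zero changes $L_n$ by at most $\sqrt2\|\theta\|_1$ and lowers the penalty by $\lambda\|\theta\|_1$. Once $\lambda>\sqrt2$, we therefore have $\hat\theta=0$, and $\hat C$ is constant. Since $P(Y=1)=1/2$, for every sample
$$R(\hat C)-R(C^*)=\tfrac12-\mathbb E\,\sigma(-\tanh(w|X_1|)),$$
which is a positive constant.

The same failure occurs with $p=n$ and $\lambda=2$. There $\lambda\Omega(\theta^0)=2w$, so the limit zero in Assumption 5(b) cannot be replaced by any positive bound.

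### 4.2. Example 2: The Approximation Error Does Not Vanish

Let $p=2$ and $\lambda=2T\tilde\lambda\to0$. Choose a continuous $q$ with $q(0)\ne0$ that is orthogonal in $L^2[-1,1]$ to the functions (8). For instance, subtract from a sufficiently narrow peak at zero its projection on their span. Replace $f$ by $\sigma(\eta^0(x))+\rho q(x_1)$ for a small fixed $\rho>0$.

The population loss changes by $-\rho\,\mathbb E[q(X_1)\eta_\phi(X)]$. This term and its Hessian are $O(\rho)$ uniformly on $\Theta$, and its value and gradient vanish at $\pm\phi^0$. The original loss is strongly convex on small balls around $\pm\phi^0$. By (7), where now $W=\theta_2X_2$, it is bounded away from its minimum outside these balls.

For small $\rho$, the set $EQ_0$ is therefore unchanged and Assumptions 1–4 persist, the last even without the restriction (3). Conditions (4), (5) and Assumption 5(b) also hold.

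Inequality (A4) in Appendix A, in which clipping has no effect for $B\ge2$, now gives $\mathbb EL(\hat\eta)\to L(\eta^0)$. Hence $d_0(\hat\phi)\to0$ and $R(\hat C)\to R(\mathbb 1\{x_1\ge0\})$ in probability. This limit exceeds $R(C^*)$, because $f-1/2$ has a constant nonzero sign on a strip around $x_1=0$.

## 5. Discussion

The lower bound on $\lambda$ confines the fitted input weights to an $l_1$ ball whose networks can be imitated by $e^{o(n)}$ sparse ones. This controls the estimation error without locating the parameters, which is why convexity and identifiability play no role. What remains is the deterministic quantity $A_n$, an index of resolvability in the terminology of [7].

The argument does not give the fast rates or the bounds on irrelevant weights obtained in [5]. Like the results of [5,15], it concerns a global minimizer.

## Appendix A. Proof of Theorem

We use two lemmas. The first is the comparison inequality of [16] for the logistic loss.

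**Lemma A1.** *For every bounded measurable $g$,*
$$R(\mathbb 1\{g\ge0\})-R(C^*)\le\sqrt{2(L(g)-L^*)}.$$

**Proof.** The left side is the integral of $|2f-1|$ over the set where the two classifiers disagree. On this set $1/2$ lies between $f$ and $\sigma(g)$, so the left side is at most $2\mathbb E|f-\sigma(g)|$. Since $z(1-z)\le1/4$,
$$L(g)-L^*=\mathbb E\int_f^{\sigma(g)}\frac{z-f}{z(1-z)}\,dz\ \ge\ 2\,\mathbb E(f-\sigma(g))^2. \tag{A1}$$
The Cauchy–Schwarz inequality completes the proof. □

The second lemma is Maurey's sampling argument, applied to the fitted weights. Let $\mathbb E'$ denote expectation over auxiliary randomness, given the sample.

**Lemma A2.** *Suppose that (4) holds and $m\log n/n\to0$. There are a nonrandom finite set $G$ of networks with $\log|G|=o(n)$, nonrandom numbers $\delta_n\to0$, and a random network $\tilde\eta\in G$ such that, for every sample and every $x\in[-M,M]^p$,*
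$$\mathbb E'|\tilde\eta(x)-\hat\eta(x)|\le\delta_n.$$

**Proof.** Comparing $\hat\phi$ with $\phi=0$ in (2) gives $\lambda\Omega(\hat\theta)\le\log2<1$. By (1) and (4),
$$\|\hat\theta\|_1\le r:=\frac1{\lambda\gamma},\qquad r^2\log n\le\frac{n}{4c^2\log p\,\log^2(nm)}. \tag{A2}$$

*Construction.* Let $N=\lfloor r^2\log n\rfloor$. Given the sample, draw independent $p\times m$ matrices $Z_1,\dots,Z_N$. Each equals $r\operatorname{sign}(\hat\theta_{jk})e_je_k^\top$ with probability $|\hat\theta_{jk}|/r$, and zero with the remaining probability. Put
$$\tilde\theta=\frac{Z_1+\dots+Z_N}{N+1}.$$
Round each coordinate of $(\hat t,\hat\beta,\hat b)$ toward zero to a multiple of $1/n$, obtaining $(\tilde t,\tilde\beta,\tilde b)$. Let $\tilde\eta$ be the resulting network.

*Counting.* Each $Z_i$ lies in a fixed set of $2pm+1$ matrices, and each rounded coordinate lies in a fixed set of at most $2n\sqrt K+1$ numbers. Let $G$ consist of all networks built from these values. Since $\log(2pm+1)=O(\log p\,\log(nm))$, (A2) gives
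$$\log|G|\le N\log(2pm+1)+(2m+1)\log(2n\sqrt K+1)=O\Big(\frac n{\log n}+m\log n\Big)=o(n).$$

*Error.* The vectors $Z_i^\top x$ are independent with mean $\hat\theta^\top x$. They and their mean have norm at most $Mr$. Adding variance and squared bias,
$$\mathbb E'\|(\tilde\theta-\hat\theta)^\top x\|_2^2\le\frac{NM^2r^2+M^2r^2}{(N+1)^2}\le\frac{M^2}{\log n}.$$
With $\hat\xi=\hat t+\hat\theta^\top x$ and $\tilde\xi=\tilde t+\tilde\theta^\top x$, we have
$$\tilde\eta(x)-\hat\eta(x)=\tilde\beta^\top\big(\psi(\tilde\xi)-\psi(\hat\xi)\big)+(\tilde\beta-\hat\beta)^\top\psi(\hat\xi)+(\tilde b-\hat b).$$
Here $\|\tilde\beta\|_2\le\sqrt K$ and $\|\psi(\hat\xi)\|_1\le M(m+\sqrt{Km}+Mr)$. We may therefore take
$$\delta_n=M\sqrt K\Big(\frac M{\sqrt{\log n}}+\frac{\sqrt m}n\Big)+\frac{M(m+\sqrt{Km}+Mr)+1}{n}.$$
This tends to zero because $K=o(\log n)$, $m=o(n)$ and $r=O(\sqrt n)$. □

**Proof of Theorem 1.** Fix $B>0$, and let $[g]=\max(-B,\min(g,B))$. Clipping is 1-Lipschitz and leaves the classifier unchanged. Since $\ell(y,u)=\log(1+e^{-(2y-1)u})$, we also have
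$$0\le\ell(y,[u])\le B+1,\qquad\ell(y,[u])\le\ell(y,u)+e^{-B}.$$

Hoeffding's lemma [6] states that a centered variable $U$ with values in an interval of length $d$ satisfies $\mathbb Ee^{vU}\le e^{v^2d^2/8}$ for all real $v$. Write $D(g)=L([g])-L_n([g])$. By Jensen's inequality and independence, for $v>0$,
$$\mathbb E\max_{g\in G}D(g)\le\frac1v\log\sum_{g\in G}\mathbb Ee^{vD(g)}\le\frac{\log|G|}v+\frac{v(B+1)^2}{8n}. \tag{A3}$$
The right side is $o(1)$ for $v=\sqrt{n(1+\log|G|)}$.

Lemma A2 applies both at a new point $X$ and at the sample points. Hence
$$\mathbb ED(\hat\eta)\le\mathbb ED(\tilde\eta)+2\delta_n\le\mathbb E\max_{g\in G}D(g)+2\delta_n=o(1).$$
For each fixed $\phi\in\Theta$, (2) gives $\mathbb EL_n(\hat\eta)\le L(\eta_\phi)+\lambda\Omega(\theta)$. Therefore
$$\mathbb EL([\hat\eta])\le\mathbb EL_n(\hat\eta)+e^{-B}+o(1)\le L^*+A_n+e^{-B}+o(1). \tag{A4}$$
Lemma A1 applied to $[\hat\eta]$ and Jensen's inequality yield
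$$\mathbb ER(\hat C)-R(C^*)\le\sqrt{2A_n}+\sqrt{2e^{-B}}+o(1).$$
Since $B$ is arbitrary, (6) follows.

Now let Assumption 5 hold. Scaling $(\beta^0,b^0)$ by $\tau\in[0,1]$ keeps the parameter in $\Theta$, so $L(\tau\eta^0)$ is minimized over $[0,1]$ at $\tau=1$. Its derivative there, $\mathbb E[(\sigma(\eta^0)-f)\eta^0]$, is thus nonpositive. The identity $H(\sigma(u))=\log(1+e^u)-u\sigma(u)$ then gives
$$L(\eta^0)=\mathbb EH(\sigma(\eta^0))+\mathbb E[(\sigma(\eta^0)-f)\eta^0]\le\mathbb EH(\sigma(\eta^0)).$$
Since $H$ is bounded and uniformly continuous, part (a) makes the right side $L^*+o(1)$. With part (b), this gives $A_n\to0$. Finally, $R(\hat C)-R(C^*)$ is nonnegative, so (6) gives convergence in mean and in probability. □

**Proof of Corollary 1.** For $0<\epsilon<1/2$, the function $g=\sigma^{-1}(\epsilon+(1-2\epsilon)f)$ is continuous and satisfies $L(g)\le L^*-\log(1-2\epsilon)$. By [8], single layer networks with a continuous nonpolynomial activation are dense in $C([-M,M]^s)$. Fix one within $\epsilon$ of $g$. Padded with zero weights, it lies in $\Theta$ for all large $n$, and its value of $\Omega$ is bounded. Hence $\limsup A_n\le\epsilon-\log(1-2\epsilon)$. Let $\epsilon\to0$ and apply (6). □
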